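# The Exact Approximability of the Linear Margin Bound With Ramp Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic margin bound for linear classifiers adds a norm penalty to the empirical ramp loss. Minimizing it over a fixed hypothesis class is known to be NP-hard. This article asks how much of the bound survives efficient computation: if some hypothesis in some class has bound $\varepsilon$, how small a bound can be found in polynomial time? We determine the answer in closed form for every $\varepsilon\in(0,1/2]$. A semidefinite program comes arbitrarily close to an explicit value $\Gamma(\varepsilon)$, and reaching any smaller constant is NP-hard. For small $\varepsilon$ we have $\Gamma(\varepsilon)\approx 1/2+0.554\,\varepsilon^{3/4}$, so in the worst case the efficiently attainable bound is strictly worse than chance. It follows that the optimal additive error for minimizing the bound is $0.5100\ldots$

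## 1 INTRODUCTION

A generalization bound certifies the quality of a classifier from the training data alone. Consider a sample $S=\{(x_1,y_1),\dots,(x_\ell,y_\ell)\}$ drawn i.i.d. from a distribution on $\mathbb R^n\times\{-1,1\}$. Margin bounds control the classification error of a linear hypothesis by its empirical margin loss plus a term that grows with the size of its class (Mohri et al., 2012). One can therefore select both the class and the hypothesis by minimizing such a bound (see, e.g., Cortes et al., 2021).

Maibing and Igel (2015) asked about the computational complexity of this kind of model selection. They proved that exact minimization of the basic ramp loss bound is NP-hard when the class is fixed. They also pointed out that the problem matters only when the bound is below its trivial value 1. This suggests a quantitative question. If the best bound over all classes is $\varepsilon$, what is the best bound that an efficient algorithm can produce?

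Earlier hardness results give part of the answer. Beating classification error $1/2$ by a constant is NP-hard for halfspaces, even on nearly separable data (Guruswami and Raghavendra, 2009). This remains true when the good classifier is a monomial (Feldman et al., 2009). Monomials have inverse polynomial margin, so repeating the examples makes their penalty negligible. Hence it is NP-hard to tell a bound of $\varepsilon$ from any larger constant below $1/2$. Arguments based on classification error cannot go further, because one of the two constant classifiers errs on at most half of the sample. On the algorithmic side, Ben-David and Simon (2000) and Diakonikolas et al. (2019) compete with the best margin classifier, but need time exponential in the inverse margin.

We show that the true threshold lies above $1/2$, and we determine it for all $\varepsilon\le 1/2$. Exact approximation curves of this kind are known for Max-Cut and other constraint satisfaction problems through reductions from Unique Games (O'Donnell and Wu, 2008; Raghavendra, 2008). Our reduction instead follows the Smooth Label Cover method of Guruswami et al. (2016) and Briët et al. (2017). Our algorithm lifts a mixed-integer description of the ramp loss (cf. Brooks, 2011; see Cepeda et al., 2024, for related conic relaxations). It rounds with Gaussian noise, in the tradition of Goemans and Williamson (1995). The new ingredients are the extremal test distribution, a rounding that scales mean and noise differently, and a sharp Gaussian inequality showing that the two match.

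Section 2 states the results. Sections 3 and 4 prove the lower and the upper bound, and section 5 discusses their numerical content.

## 2 MAIN RESULT

Let $\Phi(t)=\min(1,\max(0,1-t))$ be the ramp loss. For $\rho>0$, the empirical margin error is $R_S^\rho(h)=\frac1\ell\sum_i\Phi(y_ih(x_i)/\rho)$. We write $R^{0\text{-}1}(h)$ for the expected classification error. The bound under study is the following.

**Theorem 2.1** (Corollary 5.1, Mohri et al., 2012)**.** *Fix $\lambda,\rho,\delta>0$, and let $H_\lambda=\{x\mapsto\langle w,x\rangle \mid \|w\|\le\lambda\}$ and $r=(\sum_i\|x_i\|^2)^{1/2}$. With probability at least $1-\delta$, every $h\in H_\lambda$ satisfies*
$$R^{0\text{-}1}(h)\le R_S^\rho(h)+\frac{2\lambda}{\ell\rho}r+3\sqrt{\frac{\log(2/\delta)}{2\ell}} .$$

We omit the confidence term, as well as the cost of a union bound over classes. Put $z_i=y_ix_i$ and $\beta=2r/\ell$. After rescaling $w$ by $1/\rho$, the infimum of the first two terms over $\lambda$, $\rho$ and $h\in H_\lambda$ is
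$$\operatorname{opt}(S)=\min_wF_S(w),\qquad F_S(w)=\frac1\ell\sum_{i=1}^\ell\Phi(\langle w,z_i\rangle)+\beta\|w\| .$$
The trivial value is $F_S(0)=1$.

**Definition 2.2** (Gap-MB-Linear$(\varepsilon,\gamma)$)**.** Fix $0<\varepsilon<\gamma\le1$. Given a rational sample $S$, distinguish $\operatorname{opt}(S)\le\varepsilon$ from $\operatorname{opt}(S)\ge\gamma$.

Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $N$. For $\varepsilon\in(0,1)$ put
$$p=\frac{3-\sqrt{9-8\varepsilon}}4,\qquad \nu=2\sqrt{p^3(1-p)} .$$
Then $p<1/2$, $\varepsilon=p+2p(1-p)$ and $\nu=(\varepsilon-p)\sqrt{p/(1-p)}$. The number $\nu$ increases with $\varepsilon$ and reaches $\varphi(0)$ at $\varepsilon_0=0.8885\ldots$ For $\varepsilon<\varepsilon_0$, let $W_*>0$ solve $\varphi(0)-\varphi(W_*)=\nu$, and define
$$\Gamma(\varepsilon)=N(W_*)=N\!\left(\sqrt{-2\log\Big(1-\sqrt{8\pi p^3(1-p)}\Big)}\right).$$
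For $\varepsilon\ge\varepsilon_0$, define $\Gamma(\varepsilon)=1$.

**Theorem 2.3.**

*(i) If $\gamma<\Gamma(\varepsilon)$, then Gap-MB-Linear$(\varepsilon,\gamma)$ is NP-hard.*

*(ii) If $\varepsilon\le1/2$ and $\gamma>\Gamma(\varepsilon)$, then Gap-MB-Linear$(\varepsilon,\gamma)$ can be solved in deterministic polynomial time.*

The algorithm behind part (ii) also finds a hypothesis, and it needs no promise on the sample.

**Theorem 2.4.** *Fix $\varepsilon\in(0,1/2]$ and $\eta>0$. A randomized polynomial-time algorithm, given any rational sample $S$, returns with probability at least $2/3$ a vector $w$ with*
$$F_S(w)\le\Gamma(\varepsilon)+\Gamma'(\varepsilon)\big(\operatorname{opt}(S)-\varepsilon\big)+\eta .$$

**Corollary 2.5.** *Let $\alpha=\max_{0<\varepsilon\le1/2}(\Gamma(\varepsilon)-\varepsilon)=0.5100\ldots$ For every $\alpha'>\alpha$, a vector with $F_S(w)\le\operatorname{opt}(S)+\alpha'$ can be found in randomized polynomial time. For $\alpha'<\alpha$ this is impossible unless $\mathrm{NP}=\mathrm{RP}$.*

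## 3 REDUCTION OF SMOOTH LABEL COVER TO GAP-MB-LINEAR

This section proves Theorem 2.3(i). We build a sample on which a satisfying labeling gives margin 1 with probability about $1-p$. If no good labeling exists, the margins of any competitive hypothesis behave like centered Gaussians.

### 3.1 Smooth Label Cover

An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{e,v}:[L]\to[L']$ for every edge $e$ and endpoint $v$. A labeling $(i_v)\in[L]^{\mathcal V}$ satisfies $e=uv$ if $\pi_{e,u}(i_u)=\pi_{e,v}(i_v)$.

**Theorem 3.1** (Guruswami et al., 2016; see also Briët et al., 2017)**.** *For every $\zeta>0$ there is an integer $t$ such that, for every $\chi>0$, there are constants $L,L'$ with the following property. It is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances in which:*

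1. *every fibre of every map $\pi_{e,v}$ has at most $t$ elements;*
2. *for each $v$ and $i\ne j$, at most a fraction $\chi$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$;*
3. *for each $\eta>0$, every set of at least $\eta|\mathcal V|$ vertices spans at least $\eta^2|\mathcal E|/2$ edges.*

We also use the following central limit theorem.

**Theorem 3.2** (Goldstein, 2010)**.** *Let $X_1,\dots,X_L$ be independent and centered with total variance $\sigma^2>0$. For every 1-Lipschitz function $f$,*
$$\Big|\mathbb Ef\Big(\sum_iX_i\Big)-\mathbb Ef(\sigma G)\Big|\le\sigma^{-2}\sum_i\mathbb E|X_i|^3 .$$

### 3.2 The instance transformation

Let $\gamma<\Gamma(\varepsilon)$, and choose a finite $W>0$ with $\gamma<N(W)<\Gamma(\varepsilon)$. Then $\varphi(0)-\varphi(W)<(\varepsilon-p)\sqrt{p/(1-p)}$. By continuity there are rationals $\bar p\in(0,1/2)$ and $b>0$ such that, with $A=(1-\bar p)/\bar p$,
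$$\bar p+b<\varepsilon,\qquad b\ge\sqrt A\,\big(\varphi(0)-\varphi(W)\big).\tag{1}$$
Fix a rational $\eta>0$ with $\bar p+b+2\eta\le\varepsilon$ and $N(W)-3\eta\ge\gamma$. Put $\tau=\eta/A$ and $T=1/b$. We apply Theorem 3.1 with
$$\zeta=\frac{\eta^2}4\Big(\frac\tau{2T}\Big)^4,\qquad \chi=\frac{\eta^2}4\Big(\frac\tau{4tT}\Big)^4 .$$

Write a vector $w\in\mathbb R^{\mathcal V\times[L]}$ as a family of blocks $w_v\in\mathbb R^L$. Let $\mathcal U$ be the subspace defined by
$$\sum_{i\in\pi_{e,u}^{-1}(j)}w_{u,i}=\sum_{i\in\pi_{e,v}^{-1}(j)}w_{v,i}\qquad\text{for all }e=uv\text{ and }j\in[L'] .$$
The orthogonal projection $\Pi$ onto $\mathcal U$ is rational and computable in polynomial time.

Let $\xi\in\mathbb R^L$ have independent coordinates, equal to $1$ with probability $1-\bar p$ and to $-A$ with probability $\bar p$. Each coordinate has mean $0$ and variance $A$. Let $\xi^{(v)}$ be the vector with $\xi$ in block $v$ and zeros elsewhere. The sample $S_0$ contains $\Pi\xi^{(v)}$, labelled $1$, for every $v$ and every value of $\xi$, with multiplicity proportional to the probability of that value. We scale the multiplicities so that
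$$|S_0|\ge\max\big(1/\eta,\ 4A^2L|\mathcal V|/b^2\big).$$

To obtain $S$, add one example of length $K$ along a new coordinate. All points of $S_0$ have norm at most $A\sqrt L$, so $K=0$ gives $\beta\sqrt{|\mathcal V|}\le b$. By bisection we find a rational $K\ge0$ with
$$b\le\beta\sqrt{|\mathcal V|}\le b+\eta .\tag{2}$$
Since $L$ and $\bar p$ are constants, the transformation takes polynomial time.

### 3.3 The solution transformation

For $w\in\mathcal U$, call a vertex $v$ *peaked* if $\|w_v\|\le T$ and $\|w_v\|_\infty\ge\tau$. Give each peaked vertex an independent uniform label from $\{i:|w_{v,i}|\ge\tau/2\}$. This set is nonempty and has at most $(2T/\tau)^2$ elements. Label the other vertices arbitrarily.

### 3.4 Analysis of the reduction

The following decoding argument is that of Guruswami et al. (2016) and Briët et al. (2017).

**Lemma 3.3.** *If some $w\in\mathcal U$ has at least $\eta|\mathcal V|$ peaked vertices, then some labeling satisfies at least a fraction $\zeta$ of the edges.*

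*Proof.* For peaked $v$, let $I_v=\{i:|w_{v,i}|\ge\tau/(4t)\}$. Then $|I_v|\le(4tT/\tau)^2$. Call an edge $e$ good if both endpoints $v$ are peaked and $\pi_{e,v}$ is injective on $I_v$ for both. By properties 2 and 3, the fraction of good edges is at least $\eta^2/2-(4tT/\tau)^4\chi=\eta^2/4$.

Let $e=uv$ be good. Pick $i$ with $|w_{v,i}|\ge\tau$ and put $j=\pi_{e,v}(i)$. The other elements of the fibre of $j$ at $v$ lie outside $I_v$, so the sum over this fibre has absolute value at least $3\tau/4$. Since $w\in\mathcal U$, the same holds for the fibre of $j$ at $u$. That fibre contains at most one element of $I_u$, and its remaining elements contribute at most $\tau/4$. Hence it contains some $i'$ with $|w_{u,i'}|\ge\tau/2$.

The random labeling therefore satisfies each good edge with probability at least $(\tau/2T)^4$. In expectation it satisfies at least a fraction $\zeta$ of all edges. □

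*Proof of Theorem 2.3(i).* Suppose first that a labeling $(i_v)$ satisfies all edges. Let $w_v$ be the $i_v$-th unit vector, and give weight $0$ to the new coordinate. Then $w\in\mathcal U$ and $\|w\|=\sqrt{|\mathcal V|}$. Moreover $\langle w,\Pi\xi^{(v)}\rangle=\xi_{i_v}$, so the average loss on $S_0$ is $\bar p$. By (2),
$$F_S(w)\le\bar p+1/\ell+b+\eta\le\varepsilon .$$

Now suppose that every labeling satisfies less than a fraction $\zeta$ of the edges. Take any weight vector $\tilde w$. Delete its new coordinate and let $w$ be the projection of the rest onto $\mathcal U$. This preserves the margins on $S_0$ and does not increase the norm. By (2) and the Cauchy–Schwarz inequality,
$$F_S(\tilde w)\ge\frac1{|\mathcal V|}\sum_vC_v-\eta,\qquad C_v=\mathbb E\,\Phi(\langle w_v,\xi\rangle)+b\|w_v\| .$$
If $\|w_v\|>T$, then $C_v\ge1$. If $\|w_v\|_\infty<\tau$, each summand of $\langle w_v,\xi\rangle$ is at most $A\tau=\eta$ in absolute value. With $\sigma=\sqrt A\|w_v\|$, Theorem 3.2 gives
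$$\mathbb E\,\Phi(\langle w_v,\xi\rangle)\ge\mathbb E\,\Phi(\sigma G)-\eta .$$
The pointwise inequality $\Phi(\sigma G)\ge\mathbb 1_{G\le0}+(1-\sigma G)\mathbb 1_{0<G\le W}$ and (1) yield
$$\mathbb E\,\Phi(\sigma G)\ge N(W)-\sigma\big(\varphi(0)-\varphi(W)\big)\ge N(W)-b\|w_v\| .$$
Thus $C_v\ge N(W)-\eta$ for every vertex that is not peaked. By Lemma 3.3, fewer than $\eta|\mathcal V|$ vertices are peaked, and for these $C_v\ge0$. Hence $F_S(\tilde w)\ge N(W)-3\eta\ge\gamma$. □

## 4 A MATCHING ALGORITHM

We now prove Theorems 2.3(ii) and 2.4. Fix $\varepsilon\in(0,1/2]$, and write $c(t)=1-\Phi(t)=\min(1,\max(0,t))$.

### 4.1 The relaxation

For a norm bound $\lambda>0$, the variables are a vector $\mu$, a symmetric matrix $M$, and numbers $q_i,e_i$. We maximize $\frac1\ell\sum_i\min(q_i,e_i)$ subject to
$$\operatorname{tr}M\le\lambda^2,\qquad
\begin{pmatrix}1&\mu^T\\ \mu&M\end{pmatrix}\succeq0,\qquad
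\begin{pmatrix}1&q_i&\langle\mu,z_i\rangle\\ q_i&q_i&e_i\\ \langle\mu,z_i\rangle&e_i&z_i^TMz_i\end{pmatrix}\succeq0\quad\text{for all }i.\tag{3}$$
Every $w$ with $\|w\|\le\lambda$ gives the feasible point $\mu=w$, $M=ww^T$, $q_i=\mathbb 1_{\langle w,z_i\rangle>0}$, $e_i=q_i\langle w,z_i\rangle$. At this point $\min(q_i,e_i)=c(\langle w,z_i\rangle)$.

For examples with $z_i=0$ we fix $q_i=e_i=0$ and drop the constraint. The feasible set is then bounded, and it has the interior point $\mu=0$, $M=\lambda^2I/(2n)$, $q_i=1/2$, $e_i=0$. The ellipsoid method therefore finds, in polynomial time, a feasible point within any prescribed additive error of the optimum.

### 4.2 The rounding

With $p,\nu,W_*$ as in section 2, define
$$d_*=\sqrt{\frac p{1-p}},\quad P_*=N(W_*)-\frac12,\quad s=\frac{d_*}{W_*},\quad\theta=\frac\nu{W_*P_*},\quad\kappa=\frac\theta s,\quad\Delta=1-\varepsilon-\frac{1-\Gamma(\varepsilon)}s .$$
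Given a feasible point of (3), draw a centered Gaussian vector $Z$ with covariance $M-\mu\mu^T$ and output
$$w=\theta\mu+sZ .\tag{4}$$

### 4.3 Analysis of the algorithm

Let $k(d)=2d/(1+d^2)^2$, the negative derivative of $1/(1+d^2)$. It increases on $[0,1/\sqrt3]$ and decreases afterwards. The definitions give
$$\nu=(\varepsilon-p)d_*=k(d_*)d_*^2 .\tag{5}$$
We first bound the parameters.

**Lemma 4.1.** *We have $s=\Gamma'(\varepsilon)$, and $s$ is strictly decreasing on $(0,1/2]$. Moreover,*
$$p\le0.2,\quad d_*\le0.486,\quad W_*\le1,\quad\kappa\le0.93,\quad\Delta\ge0.16,\quad 0<\tfrac12-\theta\le W_*^2/20 .$$

*Proof.* At $\varepsilon=1/2$ we have $p=0.1909\ldots$, $d_*=0.4858\ldots$, $W_*=0.9717\ldots$, $\kappa=0.9240\ldots$ and $\Delta=0.1688\ldots$ For the first five inequalities it thus suffices to prove monotonicity in $\varepsilon$. Clearly $p,d_*,\nu,W_*,P_*$ increase.

Differentiating with respect to $p$ gives $d\nu/d\varepsilon=d_*$. Also $d\nu/dW_*=W_*\varphi(W_*)$, so $\Gamma'=d_*/W_*=s$. By (5),
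$$\frac1{s^2}=k(d_*)\frac{W_*^2}{\varphi(0)(1-e^{-W_*^2/2})},\qquad
\kappa^2=k(d_*)\frac\nu{P_*^2}=k(d_*)\int_0^1\frac{N^{-1}(\frac12+uP_*)}{P_*}\,du .$$
Both expressions increase strictly, the second because $N^{-1}$ is convex on $[1/2,1)$ and vanishes at $1/2$. Using $\Gamma'=s$, we also get $\Delta'=-(1-\Gamma)(1/s)'\le0$.

For the last claim, let $U$ be uniform on $[0,1]$ and put $E=e^{-W_*^2U^2/2}$. Then $\theta=\mathbb E[UE]/\mathbb E[E]$, so $\frac12-\theta=\operatorname{Cov}(U,-E)/\mathbb E[E]>0$. Since $W_*^2U^2/2+E$ increases with $U$,
$$\operatorname{Cov}(U,-E)\le\tfrac12W_*^2\operatorname{Cov}(U,U^2)=W_*^2/24 .$$
Finally, $\mathbb E[E]\ge1-W_*^2/6\ge5/6$. □

In particular, $0.45\le\theta<1/2$. The next lemma concerns truncated Gaussians.

**Lemma 4.2.** *Let $g,W>0$, and let $X$ be distributed as $G$ conditioned on $[g-\theta W,\,g+(1-\theta)W]$. Suppose that $\mathbb EX=g$, and put $Y=X-g$ and $v=\mathbb EY^2$. Then*
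$$\mathbb EY^3\ge0,\qquad v\le\frac{W^2}{12},\qquad gW\le\frac{3(\frac12-\theta)}{\theta(1-\theta)} .$$

*Proof.* Let $h$ be the density of $Y$. The difference $h(y)-h(-y)$ is negative for $0<y<\theta W$ and nonnegative for $y>\theta W$. As $\mathbb EY=0$,
$$\mathbb EY^3=\int_0^\infty y\,(y^2-\theta^2W^2)\,\big(h(y)-h(-y)\big)\,dy\ge0 .$$

Let $\omega=(Y+\theta W)((1-\theta)W-Y)\ge0$. Let $x_0>0$ be the midpoint of the interval, and put $U=|X-x_0|$. Both $\omega=W^2/4-U^2$ and $\mathbb E[X\mid U]=x_0-U\tanh(x_0U)$ decrease with $U$. Hence $\mathbb E[Y\omega]=\operatorname{Cov}(X,\omega)\ge0$.

The function $\omega$ vanishes at both endpoints, so Gaussian integration by parts gives
$$\mathbb E[XY\omega]=\theta(1-\theta)W^2-3v,\qquad\mathbb E[X\omega]=(1-2\theta)W .$$
The first expression equals $g\,\mathbb E[Y\omega]+\mathbb E[Y^2\omega]\ge0$. Thus $v\le\theta(1-\theta)W^2/3\le W^2/12$, and
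$$\mathbb E\omega=\theta(1-\theta)W^2-v\ge\tfrac23\theta(1-\theta)W^2 .$$
The second expression is at least $g\,\mathbb E\omega$, which gives the bound on $gW$. □

We come to the central inequality. It holds with equality at $d=d_*$, $\sigma=1/d_*$, which corresponds to the test distribution of section 3.

**Lemma 4.3.** *For all $d\ge0$ and $\sigma\ge0$,*
$$\mathbb E\,c\big(\theta+s\sigma(G-\kappa d)\big)\ge s\Big(\frac1{1+d^2}-\Delta\Big).$$

*Proof.* By continuity we may assume $d,\sigma>0$. With $g=\kappa d$ and $W=1/(s\sigma)$, the left side is
$$B(g,W)=\int_0^1\big[1-N\big(g+W(u-\theta)\big)\big]\,du .$$

*Step 1: minimizing over $W$.* We have $B_W=-J/W^2$, where $J=\int_{-\theta W}^{(1-\theta)W}y\,\varphi(g+y)\,dy$. The derivative $J_W$ has the sign of
$$2\log\frac{1-\theta}\theta-gW-\frac{1-2\theta}2W^2 .$$
So $J$ first increases from $0$ and then decreases to $-g$. It has a unique positive zero $W(g)$, where $J_W<0$. This zero minimizes $B(g,\cdot)$ and depends smoothly on $g$. Put $V(g)=B(g,W(g))$.

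From now on $W=W(g)$. The equation $J=0$ says that the variable $X$ of Lemma 4.2 has mean $g$. Let $P$ be the Gaussian measure of its interval and put $a=P/W$. Differentiating under the integral gives
$$B_g=-a,\qquad B_{gg}=ag,\qquad B_{gW}=\frac{av}W,\qquad B_{WW}=\frac{a(gv+\mathbb EY^3)}{W^2}.$$
Hence $W'(g)=-B_{gW}/B_{WW}<0$ and $V'=-a$. Since $\mathbb EY^3\ge0$, we have $V''=B_{gg}-B_{gW}^2/B_{WW}\ge a(g-v/g)$. Equivalently,
$$g\,a'(g)/a(g)\le v-g^2 .\tag{6}$$

It remains to show that $f(d)=V(\kappa d)-s/(1+d^2)$ is at least $-s\Delta$. We have
$$f'(d)=s\,k(d)\,\big(1-Q(d)\big),\qquad Q(d)=\frac{\kappa\,a(\kappa d)}{s\,k(d)} .$$

*Step 2: the point $d_*$.* The number $g_*=\kappa d_*=\theta W_*=\nu/P_*$ is the mean of $G$ conditioned on $[0,W_*]$. Therefore $W(g_*)=W_*$ and $a(g_*)=P_*/W_*$, and (5) gives $Q(d_*)=1$. Furthermore,
$$V(g_*)=\mathbb E\,c(G/W_*)=\nu/W_*+1-\Gamma(\varepsilon)=s(\varepsilon-p)+1-\Gamma(\varepsilon).$$
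As $1/(1+d_*^2)=1-p$, this means $f(d_*)=-s\Delta$.

*Step 3: the range $0<d<d_*$.* We show that $Q>1$ here. By Lemmas 4.1 and 4.2,
$$\frac{gW}{g_*W_*}\le\frac{3/20}{\theta^2(1-\theta)}\le1.35 .\tag{7}$$

Suppose $W\ge3$. Since $g_*W_*\le1/2$, (7) gives $g\le0.225$. The interval of $X$ then contains $[-1,1.5]$, so $P\ge0.77$, whereas $P_*\le0.342$. We also have $k(d)\le2d$ and $k(d_*)=2d_*(1-p)^2\ge0.64\cdot2d_*$. Hence
$$Q(d)=\frac{P\,W_*\,k(d_*)}{P_*\,W\,k(d)}\ge\frac{0.77}{0.342}\cdot\frac{0.64}{1.35}>1 .$$

Because $W(g)$ decreases, the values $d\le d_*$ with $W\le3$ form an interval ending at $d_*$. On this interval, (6) gives
$$d\cdot\frac{Q'(d)}{Q(d)}\le\frac{W^2}{12}+\frac{4d^2}{1+d^2}-1 .$$
For $W\le1.5$, the right side is at most $0.1875+4p-1<0$. For $1.5\le W\le3$, use (7) to get $4d^2\le(g/g_*)^2\le1.35^2/W^2$. The convex function $W^2/12+1.35^2/W^2$ is below $1$ at both endpoints, so the right side is again negative. Thus $Q$ decreases strictly to $Q(d_*)=1$. Altogether $f'<0$ on $(0,d_*)$.

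*Step 4: the range $d_*<d\le2/3$.* Here $v\le W_*^2/12<g_*^2\le g^2$, so $a$ decreases by (6). Also $k(d)\ge k(d_*)$, because $k$ is unimodal and $k(2/3)>0.639>k(0.486)$. Therefore $Q<1$ and $f'>0$.

*Step 5: the range $d>2/3$.* We have $f(2/3)\ge-s\Delta$ and $\liminf_{d\to\infty}f(d)\ge0$. It thus suffices to check the critical points, at which $\kappa a=s\,k(d)$.

The Mills ratio $\mathcal M(x)=(1-N(x))/\varphi(x)=\int_0^\infty e^{-xt-t^2/2}dt$ is convex. Its tangent at $1$ is $1-(1-\mathcal M(1))x$, with $\mathcal M(1)=0.6556\ldots$ Hence $V=a\,\mathbb E\mathcal M(X)\ge a(1-0.345g)$. At a critical point, $1/\kappa\ge1.075$ now gives
$$\frac{f(d)}s+\Delta\ \ge\ k(d)(1.075-0.345d)-\frac1{1+d^2}+0.16=\frac{16d^4-137d^2+215d-84}{100(1+d^2)^2}.$$
The numerator, multiplied by $81$, equals
$$(3d-2)(432d^3+288d^2-3507d+3467)+130 .$$
Since $4d^3\ge27(d-1)$ for $d\ge0$, the cubic factor is at least $288d^2-591d+551$. This quadratic has negative discriminant and is therefore positive. So $f(d)>-s\Delta$. □

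*Proof of Theorems 2.3(ii) and 2.4.* Take a feasible point of (3). For one example, drop the index $i$ and put $m=\langle\mu,z\rangle$ and $\sigma^2=z^T(M-\mu\mu^T)z$. The margin of the rounded vector (4) is distributed as $\theta m+s\sigma G$. We claim that
$$\mathbb E\,c(\theta m+s\sigma G)\ge s\big(\min(q,e)-\Delta\big).\tag{8}$$

This is clear if $\min(q,e)\le0$. Otherwise, taking a Schur complement in (3) gives $q\in(0,1]$ and $e\le qm+\sigma\sqrt{q(1-q)}$. Put $d=\sqrt{(1-q)/q}$ and $u=m+\sigma d$. Then $q=1/(1+d^2)$ and $0<e\le qu$, and
$$\theta m+s\sigma G=u\Big(\theta+s\frac\sigma u(G-\kappa d)\Big).$$
Since $c(ut)\ge\min(1,u)\,c(t)$, Lemma 4.3 bounds the left side of (8) from below by $s\min(1,u)(q-\Delta)$. As $\Delta\ge0$ and $q\min(1,u)\ge\min(q,e)$, claim (8) follows.

Since $\theta\le s$, we also have
$$\mathbb E\|w\|^2=\theta^2\|\mu\|^2+s^2(\operatorname{tr}M-\|\mu\|^2)\le s^2\lambda^2 .$$
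Put $\operatorname{rel}=1-\frac1\ell\sum_i\min(q_i,e_i)+\beta\lambda$. Averaging (8) over the sample gives
$$\operatorname{opt}(S)\le\mathbb E\,F_S(w)\le1-s(1-\Delta)+s\operatorname{rel}=\Gamma(\varepsilon)+s(\operatorname{rel}-\varepsilon).\tag{9}$$

The case $\beta=0$ is trivial. Otherwise, a minimizer $w^*$ of $F_S$ has $\beta\|w^*\|\le1$. For a constant $\eta'>0$, solve (3) to accuracy $\eta'$ on a grid of $O(1/\eta')$ rational values of $\lambda$. Choose the grid so that one value satisfies $\|w^*\|\le\lambda\le\|w^*\|+\eta'/\beta$. The best of these solutions has $\operatorname{rel}\le\operatorname{opt}(S)+2\eta'$.

If $\operatorname{opt}(S)\le\varepsilon$, then $\operatorname{rel}\le\varepsilon+2\eta'$. If $\operatorname{opt}(S)\ge\gamma$, then (9) gives $\operatorname{rel}\ge\varepsilon+(\gamma-\Gamma(\varepsilon))/s$. For small $\eta'$ these two cases are separated, which proves Theorem 2.3(ii).

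For Theorem 2.4, take $\eta'=\eta/(8s)$, repeat (4) a constant number of times, and keep the best vector. Since $F_S\ge0$, the claim follows from (9) and Markov's inequality. Sampling to polynomially many bits suffices, because $F_S$ is Lipschitz. □

## 5 QUANTITATIVE ANALYSIS

Table 1 lists some values of the threshold.

Table 1: The best bound that exists and the best bound that can be guaranteed in polynomial time.

| $\varepsilon$ | 0.01 | 0.10 | 0.25 | 0.40 | 0.50 |
|---|---|---|---|---|---|
| $\Gamma(\varepsilon)$ | 0.518 | 0.599 | 0.698 | 0.783 | 0.834 |

As $\varepsilon\to0$ we have $p\sim\varepsilon/3$ and $W_*^2\sim2\sqrt{8\pi p^3}$. Therefore
$$\Gamma(\varepsilon)=\frac12+(1+o(1))\Big(\frac8{27\pi}\Big)^{1/4}\varepsilon^{3/4}.$$
The excess over $1/2$ is much larger than $\varepsilon$ for small $\varepsilon$, which is why the optimal additive error exceeds $1/2$.

*Proof of Corollary 2.5.* By Lemma 4.1 and its proof, $\Gamma'$ decreases continuously from $\infty$ to $\Gamma'(1/2)=0.4999\ldots$ So $\Gamma(\varepsilon)-\varepsilon$ is largest at the unique $\varepsilon_1$ with $\Gamma'(\varepsilon_1)=1$. Numerically, $\varepsilon_1=0.0304\ldots$ and $\Gamma(\varepsilon_1)=0.5404\ldots$ Theorem 2.4 at $\varepsilon_1$ gives additive error $\alpha+\eta$. An algorithm with additive error $\alpha'<\alpha$ would solve Gap-MB-Linear$(\varepsilon_1,\gamma)$ with one-sided error whenever $\varepsilon_1+\alpha'<\gamma<\Gamma(\varepsilon_1)$. By Theorem 2.3(i), this implies $\mathrm{NP}=\mathrm{RP}$. □

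The results also indicate when a bound below the trivial value 1 can be found. Theorem 2.4 at $\varepsilon=1/2$ finds one whenever $\operatorname{opt}(S)\le0.83$. Given only $\operatorname{opt}(S)\le0.889$, reaching any constant below 1 is NP-hard.

The reduction sets the trace $r$ with a single long example. The order $\varepsilon^{3/4}$ does not depend on this device.

**Proposition 5.1.** *Replace $\nu$ by $\sqrt3\,\nu/2$ in the definition of $\Gamma$. Then Theorem 2.3(i) holds for samples whose input norms agree up to any fixed factor greater than $1$.*

*Proof.* Instead of adding an example, give each example of $S_0$ its own new coordinate with value $K$, again chosen to satisfy (2). Increasing the multiplicities beforehand makes $K$ arbitrarily large compared with $A\sqrt L$, so the norms are nearly equal. Completeness is unchanged.

Let $u$ be the vector of weights on the new coordinates. It reduces the average loss by at most $K\|u\|_1/\ell\le K\|u\|/\sqrt\ell\le\beta\|u\|/2$. Moreover,
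$$\sqrt{\|w\|^2+\|u\|^2}-\tfrac12\|u\|\ge\tfrac{\sqrt3}2\|w\| .$$
The soundness proof therefore applies with $\sqrt3\,b/2$ in place of $b$ in the second inequality of (1), in $T$, and in $C_v$. □

## 6 DISCUSSION AND CONCLUSION

We have determined how well the linear margin bound can be minimized over hypotheses and classes together, whenever its optimum is a constant of at most $1/2$. In the worst case, an excellent certificate may exist while efficient algorithms cannot even certify performance at chance level. On the hard samples, it is NP-hard to improve noticeably on margins that behave like Gaussian noise. Such margins are wrong half of the time. Some of the correct ones also fall on the slope of the ramp, and moving them off it increases the penalty. The balance between these last two costs gives $\Gamma$.

The constant 2 in Theorem 2.1 plays no role in the threshold. The algorithm works for every $\beta$, and the reduction can adjust $\beta$ as needed.

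Two questions remain open. For $1/2<\varepsilon<\varepsilon_0$, we have only the lower bound $\Gamma(\varepsilon)$ and the upper bound given by its tangent at $1/2$. For inputs of nearly equal norm, Proposition 5.1 and Theorem 2.4 determine the order $1/2+\Theta(\varepsilon^{3/4})$ but not the exact curve.
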